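# On Adaptively Sketching Matrix Norms and Matrix Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adaptive sketch chooses each linear measurement of an $n\times n$ matrix $M$ after seeing the earlier ones. Krylov methods are sketches of this kind: they apply a polynomial of degree $d$ in $M$ using $nd$ measurements. We prove a converse, which also holds for two-party protocols with unlimited rounds and for turnstile streams with unlimited passes. Up to polylogarithmic factors, we show:

1. For every bounded Hölder function $f$ on $[-1,1]$, computing $f(M)b$ for a symmetric contraction $M$ costs $n\min\{n,d\}$, where $d$ is the approximate degree of $f$. The upper and lower bounds measure $d$ at errors that differ by a constant factor.
2. The same lower bound holds for the average of $f$ over the singular values, and it is tight for errors $\epsilon\ge 20/\sqrt n$. In particular, a $(1+\epsilon)$-approximation of the Schatten $p$-norm costs at least $n\min\{n,\epsilon^{-1/p}\}$ whenever $p>0$ is not an even integer.
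3. Solving a linear system of condition number $\kappa$ to a small constant relative error costs $n\min\{n,\kappa\}$, or $n\min\{n,\sqrt\kappa\}$ if it is positive definite. The operator norm to accuracy $\epsilon$, and the top singular vector with gap $\epsilon$, cost at least $n\min\{n,\epsilon^{-1/2}\}$.

Errors are at least inverse polynomial and Hölder constants are at most polynomial. Each lower bound assumes that the second term of its minimum exceeds a large constant times $\log n$. All follow from one theorem: on a suitable ensemble, the expected output of a $C$-bit protocol is close to a polynomial of degree $O(C/n+\log n)$ in the position of a deleted eigenvalue.

## 1 Introduction

Li, Nguyễn and Woodruff [16] asked how many linear measurements are needed to estimate the Schatten norms and the top singular vector of a matrix. Their lower bounds concern measurements fixed in advance. They found subquadratic sketches for even $p$, where $\|M\|_p^p$ is a polynomial in the entries, and asked whether odd $p$ is inherently harder.

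The algorithms actually used for these problems are adaptive. They replace a function of the spectrum by a polynomial and evaluate it with matrix-vector products, so their cost is $n$ times the degree. General linear measurements can be much stronger than such products; one of them computes the trace exactly. A streaming algorithm or a protocol need not be linear at all. We ask whether this freedom ever beats polynomial approximation, and show that beyond logarithmic degree it does not.

**Sketching Model.** We consider three models for a real $n\times n$ matrix $M$.

An *adaptive sketch* makes $k$ exact measurements $\langle L_t,M\rangle$, where $L_t$ may depend on random coins and on earlier answers. Its cost is $k$.

A *turnstile algorithm* makes several passes over additive updates to the entries, each given to $O(\log n)$ bits. Its cost is the number of passes times the space.

In a *protocol*, Alice holds $A$, Bob holds $B$, and $M=A+B$. The shares have polynomially bounded real entries. Coins are public, rounds are unlimited, and the output is determined by the transcript and the coins. The cost is the worst-case number of bits exchanged.

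Sketches and streaming algorithms must succeed with probability $3/4$, and protocols with probability $2/3$. Protocols simulate the other two models (Proposition 2.1), so we prove lower bounds for protocols.

**Previous Results.** For non-adaptive sketches, the bounds of [16] were sharpened by Li and Woodruff [17] and by Yang [24]. For adaptive sketches, Kacham and Woodruff [12] showed that approximating a singular vector with $k$ measurements per round takes $\Omega(\log(n^2/k)/\log\log n)$ rounds. This bound does not grow as the spectral gap shrinks.

Bounds of Krylov type are known when the algorithm may use only matrix-vector products. See [22, 3] for eigenvalue problems, [3, 8, 20] for linear systems, and also [6]. The closest result to ours is due to Dereziński, Epperly and Meyer [8], who build on Chewi et al. [7]. They show that spectral sums of a function that cannot be approximated in degree $d$ require $\Omega(d)$ products, in dimension $n\gtrsim d^6$.

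In communication complexity, strong lower bounds are known for exact singularity [23] and for rank over finite fields [21]. Ghadiri et al. [11] study the dependence of regression on the number of servers and the bit length. Zhang, Wainwright and Jordan [25] use polynomial approximation to design protocols for counting eigenvalues. Gap-Hamming distance [5] is the usual source of $\Omega(\epsilon^{-2})$ bounds for norm estimation. We know of no published general lower bound of the form "dimension times degree" in any of our three models.

**Our Results.** For $f:[-1,1]\to\mathbb R$, let $\deg_\epsilon(f)$ be the least degree of a polynomial uniformly within $\epsilon$ of $f$. Table 1 summarizes the bounds.

| Problem | $d$ | Matching sketch | Theorem |
|---|---|---|---|
| $f(M)b$, additive error $\epsilon$ | $\deg_{\Theta(\epsilon)}(f)$ | yes | 4.1 |
| $\frac1n\sum_i f(\sigma_i)$, $f$ even, additive error $\epsilon$ | $\deg_{\Theta(\epsilon)}(f)$ | if $\epsilon\ge20/\sqrt n$ | 4.1 |
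| Schatten $p$-norm, $p$ not even, relative error $\epsilon$ | $\epsilon^{-1/p}$ | not claimed | 4.2 |
| positive definite systems | $\sqrt\kappa$ | yes | 4.3 |
| general systems | $\kappa$ | yes | 4.3 |
| operator norm, top singular vector | $\epsilon^{-1/2}$ | yes | 4.4 |

Table 1: Each problem costs $\tilde\Omega(n\min\{n,d\})$ in all three models, provided $d$ is at least a large constant times $\log n$. "Matching" is up to polylogarithmic factors. The first two rows assume $\|M\|\le1$, $\epsilon\ge n^{-O(1)}$ and that $f$ is tame (Section 2).

For example, the trace norm costs $\tilde\Omega(n/\epsilon)$ all the way down to $\epsilon=1/n$. Even $p$ escapes the bound because $|x|^p$ is then a polynomial. A matrix-vector product consists of $n$ measurements, so we also obtain the lower bound $\tilde\Omega(\min\{n,d\})$ on the number of products, with no assumption that $n$ is a large power of $d$.

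**Our Techniques.** We give Alice and Bob unitary matrices $U$ and $V$. The singular values of $(U+V)/2$ are $|\cos(\theta/2)|$, where $e^{i\theta}$ ranges over the eigenvalues of $W=U^*V$. About half of the spectrum of $W$ will be that of a Haar unitary, and we prescribe the rest.

Start with one prescribed eigenvalue too many, and delete the one at position $z$. We show that the expected output of a cheap protocol is nearly a low-degree polynomial in $z$. There are two steps.

First, a rectangle of measure $2^{-C}$ has exponentially small Fourier coefficients at exterior powers of order between $O(C/n)$ and $n/2$. By concentration of measure, almost all its points are within squared Frobenius distance $O(C/n)$ of a typical matrix, and a perturbation of this size has negligible high exterior powers. Hence the protocol correlates only with the low frequencies of the characteristic polynomial of the Haar block.

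Second, a prescribed eigenvalue at $z$ can be absorbed into the Haar block, by reweighting with its characteristic polynomial at $z$. The error consists of characters with one long row and one long column. The first step shows only that neighbouring error terms are nearly equal. We let Bob multiply his input by a Brownian motion on the unitary group. This needs no communication but damps neighbouring terms at different rates, so they can stay equal only if both are small.

The proof ends with moment matching and the duality of polynomial approximation, as in [7, 8]. Approximating acceptance probabilities by polynomials is the idea of the polynomial method [1, 19]. Bounding the Fourier coefficients of large rectangles on spheres and compact groups follows [13, 10].

**Open Question 1:** Must every protocol with $o(n^2)$ bits also use $\tilde\Omega(d)$ rounds?

**Open Question 2:** What replaces the approximate degree when the spectrum is promised to lie in a union of intervals?

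## 2 Preliminaries

**Notation.** We write $\|M\|$, $\|M\|_F$ and $\|M\|_p$ for the operator, Frobenius and Schatten norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values. The unit circle is $\mathbb T$ and the unitary group is $\mathrm U(m)$. Both carry their Haar probability measures. All maps are Borel, and $n$ is sufficiently large.

Fix a constant $a\ge1$. A function $f$ on $[-1,1]$ or on $\mathbb T$ is *tame* if $|f|\le1$ and $|f(x)-f(y)|\le n^a|x-y|^{1/a}$. The letters $c$ and $K$ denote small and large positive constants, which may depend on $a$.

**From sketches to protocols.** The following standard simulation is proved in Appendix A.

**Proposition 2.1.** *For the problems of Section 4, a sketch of cost $k$ gives a protocol of cost $O(k\log n)$, and a turnstile algorithm of cost $k$ gives a protocol of cost $2k$. The parameters $\epsilon$ and $\kappa$ change by at most constant factors.*

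**Characters.** We use the standard theory of $\mathrm U(m)$ [4]. Its irreducible characters $\chi_\lambda$ are indexed by integer sequences $\lambda_1\ge\dots\ge\lambda_m$, and are orthonormal. Let $\Delta(w)=\det[w_i^{\,l}]_{1\le i\le m,\,0\le l<m}$. At a matrix with eigenvalues $w$, the character $\chi_\lambda$ is, up to sign, the analogous determinant with exponents $\lambda_i+m-i$, divided by $\Delta(w)$. Weyl's formula for a class function $G$ is
$$\mathbb E_{W\sim \mathrm U(m)}G(W)=\frac1{m!}\int_{\mathbb T^m}G(w)\,|\Delta(w)|^2\,dw .$$
An irreducible representation $\pi$ satisfies $\mathbb E|\operatorname{tr}(\pi(U)X)|^2=\|X\|_F^2/\dim\pi$.

Let $e_j(W)=\operatorname{tr}\wedge^jW$. For $j+j'\le m$, let $\chi_{j,j'}$ be the character whose index has $j$ entries $1$, $j'$ entries $-1$, and zeros between them. Pieri's rule gives
$$e_i\,\overline{e_J}=\sum_{\substack{0\le j\le m-J,\ 0\le j'\le J\\ j-j'=i-J}}\chi_{j,j'} .\tag{2.1}$$
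Thus $\chi_{j,j'}=e_j\overline{e_{j'}}-e_{j-1}\overline{e_{j'-1}}$ occurs in $\wedge^j\otimes\overline{\wedge^{j'}}$, and its dimension is
$$\binom mj\binom m{j'}\frac{(m+1)(m+1-j-j')}{(m+1-j)(m+1-j')}\ \ge\ \frac1{m+1}\binom mj\binom m{j'} .\tag{2.2}$$

**Lemma 2.1.** (Heat kernel; see [15]) *For every $t>0$ there is a conjugation-invariant random matrix $G_t\in\mathrm U(m)$ such that $\mathbb E\,\pi_\lambda(G_t)=e^{-t\,\mathrm{cas}(\lambda)}I$ for each irreducible representation $\pi_\lambda$, where $\mathrm{cas}(\lambda)=\sum_i\lambda_i(\lambda_i+m+1-2i)$.*

**Lemma 2.2.** (Concentration; see [18, Chapter 5]) *There is an absolute constant $c_1>0$ such that, if $m\ge5$ and $\mathcal G\subseteq\mathrm U(m)$ has measure at least $1/2$, then the matrices at Frobenius distance at least $r$ from $\mathcal G$ have measure at most $2e^{-c_1mr^2}$.*

**Polynomial approximation.** For $g$ on $\mathbb T$, let $E_d(g)$ be its uniform distance from the trigonometric polynomials $\sum_{|l|\le d}c_lz^l$. For $f$ on $[-1,1]$, define $E_d(f)$ with algebraic polynomials of degree at most $d$. We use the inequalities of Bernstein and Markov: $\|q'\|_\infty\le d\|q\|_\infty$ for the first kind of polynomial, and $\|q'\|_\infty\le d^2\|q\|_\infty$ for the second.

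**Lemma 2.3.** ([9, Chapter 3]) *For real continuous $g$ on $\mathbb T$, there are probability measures $\mu,\nu$ on a common set of at most $2d+2$ points that agree on all trigonometric polynomials of degree at most $d$ and satisfy $\int g\,d\mu-\int g\,d\nu=2E_d(g)$.*

## 3 Lower Bounds on the Unitary Group

A class function $F$ on $\mathrm U(m)$ *has cost $C$* if some $C$-bit protocol, with complex output of modulus at most $1$, has expected output $F(U^*V)$ on every pair $U,V\in \mathrm U(m)$.

Any protocol with such outputs yields a function of this kind. The players first replace $(U,V)$ by $(Q_1UQ_2^*,Q_1VQ_2^*)$, with public independent Haar matrices $Q_1,Q_2$. The law of the new pair depends only on the conjugacy class of $U^*V$.

Three operations do not increase the cost:

- averaging functions;
- passing to $W\mapsto F(W\oplus Z)$ for a fixed unitary $Z$, since Alice can append $I$ and Bob can append $Z$;
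- passing to $F_t(W)=\mathbb E\,F(WG_t)$, since Bob can replace $V$ by $VG_t$.

### 3.1 Exterior powers

**Lemma 3.1.** *There is an absolute constant $K_0$ such that the following holds. Let $F$ have cost $C$ on $\mathrm U(m)$, $m\ge5$, and put $\beta=m\,e^{K_0(C/m+1)}$. If $j,j'\le(m+1)/2$ and $j+j'\le m$, then*
$$|\mathbb E[F\chi_{j,j'}]|\le\beta\cdot0.7^{\,j+j'} .$$

*Proof.* Let $\rho=\wedge^j\otimes\overline{\wedge^{j'}}$. Let $\pi$ be its component with character $\chi_{j,j'}$, and let $P$ be the orthogonal projection onto that component. Fix $\omega=P\omega P$ with $\|\omega\|_F=1$, and put $\psi(U)=\operatorname{tr}(\omega^*\rho(U))$. We first prove a tail bound for $\psi$.

Expanding wedge products gives, for any matrix $X$,
$$\wedge^j(I+X)=\sum_{i=0}^j\ \sum_{|S|=|T|=i}\det(X_{S,T})\,Y_{S,T}.$$
The operator $Y_{S,T}$ acts on the standard basis, indexed by $j$-subsets $J$ of $[m]$. If $T\subseteq J$ and $S\cap(J\setminus T)=\emptyset$, it sends $J$ to $(J\setminus T)\cup S$ with a sign. Otherwise it sends $J$ to zero. It is a signed partial permutation, so counting the choices of $T$ and $S$ gives
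$$\sum_{|S|=|T|=i}Y_{S,T}^*Y_{S,T}=\binom ji\binom{m-j+i}{i}\,I .\tag{3.1}$$

Let $Y'_{S',T'}$ be the corresponding operators on $\wedge^{j'}$, and define
$$\mathcal N(U_0)=\sum_{S,T,S',T'}10^{-|S|-|S'|}\,\Big|\operatorname{tr}\big(\rho(U_0)\,(Y_{S,T}\otimes Y'_{S',T'})\,\omega^*\big)\Big|^2 .$$
For unitary $U$ and $U_0$, write $U=U_0(I+X)$, so that $\|X\|_F=\|U-U_0\|_F$. The Cauchy–Binet formula gives
$$\sum_{|S|=|T|}10^{|S|}|\det X_{S,T}|^2=\det(I+10X^*X)\le e^{10\|X\|_F^2}.$$
Expanding $\psi(U)=\operatorname{tr}(\rho(U_0)\rho(I+X)\omega^*)$ and applying Cauchy–Schwarz, we obtain
$$|\psi(U)|^2\le e^{20\|U-U_0\|_F^2}\,\mathcal N(U_0).\tag{3.2}$$

For any operator $Y$ we have $\operatorname{tr}(\rho(U_0)Y\omega^*)=\operatorname{tr}(\pi(U_0)PY\omega^*)$. Its second moment is at most $\|Y\omega^*\|_F^2/\dim\pi$. By (3.1), $\mathbb E\,\mathcal N\le b_jb_{j'}/\dim\pi$, where
$$b_j=\sum_{i=0}^j10^{-i}\binom ji\binom{m-j+i}i=\binom mj\sum_{i=0}^j10^{-i}\binom ji\frac{\binom j{j-i}}{\binom m{j-i}}\le\binom mj\Big(\frac1{10}+\frac jm\Big)^j .$$
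Since $j,j'\le0.6m$, (2.2) gives $\mathbb E\,\mathcal N\le(m+1)\,0.7^{\,j+j'}$.

Apply Lemma 2.2 to $\mathcal G=\{\mathcal N\le2\,\mathbb E\,\mathcal N\}$. Choose $r^2=O(C/m+1)$ so that $2e^{-c_1mr^2}\le2^{-C}\,0.35^m$. By (3.2), outside a set of this measure,
$$|\psi|^2\le\Lambda^2:=2(m+1)\,e^{20r^2}\,0.7^{\,j+j'} .$$
Also $|\psi|\le\sqrt{\dim\pi}\le2^m$ everywhere, and $\Lambda\ge0.7^m$. Taking the supremum over $\omega$, we find that every set $\mathcal A\subseteq\mathrm U(m)$ of measure $|\mathcal A|$ satisfies
$$\big\|\mathbb E[1_{\mathcal A}(U)\,\pi(U)]\big\|_F\le\Lambda\,(|\mathcal A|+2^{-C}).$$

Now fix the coins of the protocol. It partitions the inputs into at most $2^C$ rectangles $\mathcal A\times\mathcal B$, with constant output on each. Since $\chi_{j,j'}(U^*V)=\operatorname{tr}(\pi(U)^*\pi(V))$, the correlation of the output with this character is at most
$$\sum_{\mathcal A\times\mathcal B}\Lambda^2(|\mathcal A|+2^{-C})(|\mathcal B|+2^{-C})\le4\Lambda^2 .$$
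Averaging over the coins proves the lemma. □

### 3.2 Absorbing an eigenvalue

Let $N\ge6$ be even and let $m=N-1$. For $\zeta\in\mathbb T$, $W\in\mathrm U(m)$ and $0\le h\le m$, define
$$\Gamma_h(\zeta,W)=(-\zeta)^{m-h}\,\overline{e_{m-h}(W)}\,\det(I-\bar\zeta W)=\sum_{j=0}^{h}\sum_{j'=0}^{m-h}(-\zeta)^{j'-j}\chi_{j,j'}(W).\tag{3.3}$$
The second equality follows from (2.1). Write $\Gamma=\Gamma_{N/2}$.

A *$\tau$-jitter* of $z\in\mathbb T$ is the point $\tilde z=ze^{i\phi}$, where $\phi$ is a sum of three independent uniform variables on $[-\tau,\tau]$. For integers $x\ne0$ it satisfies $|\mathbb E\,\tilde z^{\,x}|\le(\tau|x|)^{-3}$.

**Lemma 3.2.** *Let $F$ have cost $C$ on $\mathrm U(N)$. Put $\eta=N\beta\cdot0.7^{N/2}$, with $\beta$ as in Lemma 3.1. For every $z\in\mathbb T$,*
$$\Big|\,\mathbb E_{\tilde z,\,W\sim\mathrm U(N-1)}\big[F(W\oplus\tilde z)\,\Gamma(\tilde z,W)\big]-\mathbb E_{\mathrm U(N)}F\,\Big|\le44\,\eta\,\tau^{-3}.$$

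*Proof.* Put
$$\Psi_h(\zeta)=\mathbb E_W[F(W\oplus\zeta)\,\Gamma_h(\zeta,W)],\qquad \alpha_{h,x}=\int_{\mathbb T}\bar\zeta^{\,x}\,\Psi_h(\zeta)\,d\zeta .$$
Let $\Delta_{h,x}$ be the $N\times N$ determinant $\Delta$ with the column of exponent $h$ replaced by the column of exponent $h+x$. We claim that
$$\alpha_{h,x}=\frac1{N!}\int_{\mathbb T^N}F\,\Delta\,\overline{\Delta_{h,x}} .\tag{3.4}$$

To see this, expand $\Delta_{h,x}$ along the new column. By antisymmetry, the $N$ terms contribute equally to the integral. Write the variables as $(w,\zeta)$ with $w\in\mathbb T^m$. The last term is $(-1)^{m-h}\zeta^{h+x}e_{m-h}(w)\Delta(w)$, and
$$\Delta(w,\zeta)=\Delta(w)\,\zeta^m\prod_i(1-\bar\zeta w_i).$$
Weyl's formula on $\mathrm U(m)$ now gives (3.4).

In particular, $\alpha_{h,0}=\mathbb E_{\mathrm U(N)}F$. For $x\ne0$, either $\Delta_{h,x}$ vanishes identically, or $\Delta_{h,x}/\Delta=\pm\chi_\lambda$ for some $\lambda$. In the second case only one exponent has moved, so
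$$\mathrm{cas}(\lambda)=\Big(h+x-\frac{N-1}2\Big)^2-\Big(h-\frac{N-1}2\Big)^2=x(x+2h-N+1).$$
In both cases, replacing $F$ by $F_t$ multiplies $\alpha_{h,x}$ by $e^{-tx(x+2h-N+1)}$.

Now take $h=N/2$. By (3.3), $\Gamma_h-\Gamma_{h-1}$ is a combination of $N$ characters with coefficients of modulus one, each having $\max\{j,j'\}=N/2$. Lemma 3.1, applied to $F(\cdot\oplus\zeta)$, gives $|\Psi_h-\Psi_{h-1}|\le\eta$ everywhere. Therefore
$$|\alpha_{h,x}-\alpha_{h-1,x}|\le\eta .$$
The function $F_t$ also has cost $C$, so it obeys the same inequality. With $t=1/x^2$, this reads
$$|e^{-1-1/x}\alpha_{h,x}-e^{-1+1/x}\alpha_{h-1,x}|\le\eta .$$

Eliminating $\alpha_{h-1,x}$ gives $|1-e^{-2/x}|\,|\alpha_{h,x}|\le(1+e^2)\eta$. As $|1-e^{-2/x}|\ge0.8/|x|$, we get $|\alpha_{h,x}|\le11|x|\eta$ for all $x\neq0$. By Parseval's identity,
$$|\mathbb E\,\Psi_h(\tilde z)-\alpha_{h,0}|\le\sum_{x\ne0}\frac{11|x|\eta}{(\tau|x|)^{3}}\le44\,\eta\,\tau^{-3}. \qquad\square$$

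### 3.3 Protocols are polynomials

Let $N$ be the largest even integer at most $n/2$. Given $d$, put $\tau=e^{-d/20}$. For a multiset $Z\subset\mathbb T$, let $\tilde Z$ be the diagonal matrix of independent $\tau$-jitters of its elements. For a class function $F$ on $\mathrm U(n)$ and $|Z|=n-N$, define
$$\Phi(Z)=\mathbb E_{\tilde Z,\,W\sim\mathrm U(N)}\,F(W\oplus\tilde Z).$$
We write $Z-z$ for the multiset with one copy of $z$ deleted.

**Theorem 3.1.** *Suppose that $K\log n\le d\le n/5$ and that $F$ has cost $C\le cnd$ on $\mathrm U(n)$. For every multiset $Z\subset\mathbb T$ of size $n-N+1$, there is a trigonometric polynomial $q$ of degree at most $d$ such that*
$$|\Phi(Z-z)-q(z)|\le e^{-d/30}\qquad\text{for all }z\in Z .$$

*Proof.* Since $0.7<e^{-0.35}$, for small $c$ and large $K$ we have $N^2\beta\cdot0.7^d\le e^{-0.3d}$. Since $d\le N/2$, we also have $\eta\le e^{-0.3d}$. Define
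$$Q(\zeta)=\mathbb E_{\tilde Z,\,W\sim\mathrm U(N-1)}\big[F(W\oplus\tilde Z)\,\Gamma(\zeta,W)\big],$$
and let $q$ consist of its terms of degree at most $d$. Every omitted term of (3.3) has $j+j'>d$. Lemma 3.1 therefore gives $|Q-q|\le e^{-0.3d}$.

Fix $z\in Z$. Condition on the jitters of $Z-z$, and apply Lemma 3.2 to $F(\cdot\oplus\widetilde{Z-z})$. After averaging,
$$\big|\Phi(Z-z)-\mathbb E[F(W\oplus\tilde Z)\,\Gamma(\tilde z,W)]\big|\le44\,e^{-0.15d}.$$
By (3.3) and orthonormality, $\mathbb E_W|\Gamma(\tilde z,W)-\Gamma(z,W)|\le2N^2\tau$. Hence
$$|\Phi(Z-z)-q(z)|\le44e^{-0.15d}+2N^2e^{-d/20}+e^{-0.3d}\le e^{-d/30}. \qquad\square$$

We now delete a constant fraction of the eigenvalues, one at a time.

**Theorem 3.2.** *Let $g:\mathbb T\to\mathbb C$ be tame, and let $K\log n\le d\le cn/\log n$. Suppose that a protocol with at most $cnd$ bits has output of modulus at most $1$. If its expected output is within $\delta$ of $\frac1n\operatorname{tr}g(U^*V)$ for all $U,V\in\mathrm U(n)$, then*
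$$\delta\ge E_d(g)/120-n^{-a}.$$

*Proof.* One of $\operatorname{Re}g$ and $\operatorname{Im}g$ has approximation error at least $E_d(g)/2$. It therefore suffices to prove the bound with $60$ in place of $120$ for real $g$. Symmetrizing the protocol gives a function $F$ of cost at most $cnd$ with $|F-\frac1n\operatorname{tr}g|\le\delta$.

Take $\mu,\nu$ from Lemma 2.3, with weights $\mu_i,\nu_i$ on points $z_1,\dots,z_s$. Put $R=\lfloor n/50\rfloor$ and $\ell=\lceil(a+4)\log_2n\rceil$, and let
$$m_i=\lceil6R(\mu_i+\nu_i)\rceil+\ell .$$
For small $c$ we have $\sum_im_i\le12R+s(\ell+1)\le n/2$. Choose a multiset $Z_*$ of size $n-N+R$ containing at least $m_i$ copies of each $z_i$.

For $0\le t\le R$, draw $R$ independent points, the first $t$ from $\mu$ and the others from $\nu$. Let $Z_t$ be the result of deleting them from $Z_*$. If the deletion is impossible, let $Z_t$ be a fixed multiset of size $n-N$. The number of draws of $z_i$ has mean at most $m_i/6$. By the Chernoff bound, the probability that some $z_i$ is drawn $m_i$ or more times is at most $s2^{-\ell}$.

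To compare $Z_{t-1}$ with $Z_t$, condition on all draws except the $t$-th. Outside an event of probability $s2^{-\ell}$, the remaining multiset has size $n-N+1$ and contains every $z_i$. Theorem 3.1 applies to it, and $\int q\,d\mu=\int q\,d\nu$. Summing over $t$,
$$|\mathbb E\,\Phi(Z_0)-\mathbb E\,\Phi(Z_R)|\le R\,(2e^{-d/30}+2s2^{-\ell})=o(n^{-a}).$$

On the other hand, every multiset $Z$ of size $n-N$ satisfies
$$\Big|\Phi(Z)-\frac Nn\int_{\mathbb T}g-\frac1n\sum_{z\in Z}g(z)\Big|\le\delta+n^a(3\tau)^{1/a}=\delta+o(n^{-a}).$$
The expectations of $\frac1n\sum_{z\in Z}g(z)$ under $Z_0$ and $Z_R$ differ by $\frac{2R}nE_d(g)+o(n^{-a})$. Thus $\delta\ge\frac RnE_d(g)-n^{-a}$, and $R/n\ge1/60$. □

## 4 Lower Bounds for Matrix Problems

The theorems below concern real $n\times n$ matrices and count bits in protocols. By Proposition 2.1, they hold for passes times space, and for adaptive sketches after division by $O(\log n)$.

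Our instances are complex matrices of dimension $\Theta(n)$. We identify $\mathbb C$ with $\mathbb R^2$, which doubles multiplicities and preserves everything else we use. We then pad with at most four known diagonal entries. In the proofs, $\overline{\operatorname{tr}}$ is the normalized trace, $W=U^*V$, and
$$M_0=\frac{U+V}2,\qquad H=\begin{pmatrix}0&M_0\\M_0^*&0\end{pmatrix}.$$
Both matrices are contractions, and the players hold additive shares of them.

Let $f_0$ and $f_1$ be the even and odd parts of a tame $f:[-1,1]\to\mathbb R$. Put
$$g_0(e^{i\theta})=f_0(\cos\tfrac\theta2),\qquad g_1(e^{i\theta})=e^{i\theta/2}f_1(\cos\tfrac\theta2).$$
These are well defined on $\mathbb T$, and tame after increasing $a$. Since $M_0=U(I+W)/2$, conjugating $H$ by $U\oplus I$ and diagonalizing $W$ gives
$$f(H)\binom0y=\binom{Ug_1(W)y}{g_0(W)y},\qquad\overline{\operatorname{tr}}f(H)=\overline{\operatorname{tr}}\,g_0(W).\tag{4.1}$$

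Moreover, $f(\cos\phi)=g_0(e^{2i\phi})+e^{-i\phi}g_1(e^{2i\phi})$. Substitute the best approximations of $g_0$ and $g_1$, symmetrize in $\phi$, and take real parts. The result is a polynomial in $\cos\phi$, so
$$E_{2d+1}(f)\le E_d(g_0)+E_d(g_1).\tag{4.2}$$

### 4.1 Matrix functions and spectral sums

**Theorem 4.1.** *Let $f:[-1,1]\to\mathbb R$ be tame, let $n^{-a}\le\epsilon\le1/2$, and suppose that $D=\deg_{K\epsilon}(f)\ge K\log n$. Each of the following tasks requires*
$$\Omega\!\left(\frac{n\min\{D,\ n/\log n\}}{\log(1/\epsilon)}\right)\text{ bits:}$$

1. *given a symmetric $M$ with $\|M\|\le1$ and a public unit vector $b$, finding a vector within Euclidean distance $\epsilon$ of $f(M)b$;*
2. *for even $f$, given any $M$ with $\|M\|\le1$, estimating $\frac1n\sum_if(\sigma_i)$ within $\epsilon$.*

*Proof.* Let $d=\lfloor\min\{(D-2)/2,\ cn/\log n\}\rfloor$. By (4.2), some $g\in\{g_0,g_1\}$ has $E_d(g)>K\epsilon/2$. For even $f$, it is $g_0$.

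For the first task, draw a public uniform unit vector $y$, and run the protocol on $H$ with $b=(0,y)$. By (4.1), Alice obtains an estimate of $y^*g(W)y$ by taking the inner product of the output with $(0,y)$ or $(Uy,0)$. Repeat the run $O(\log(1/\epsilon))$ times with the same $y$. Alice takes medians of the real and imaginary parts and announces them to precision $\epsilon$. The players project the result to the unit disc.

The expected error is $O(\epsilon)$, with an absolute constant, and $\mathbb E_y\,y^*g(W)y=\overline{\operatorname{tr}}\,g(W)$. For large $K$, Theorem 3.2 shows that the repeated protocol uses $\Omega(nd)$ bits.

For the second task, the average of $f$ over the singular values of $M_0$ is $\overline{\operatorname{tr}}\,g_0(W)$. The same amplification applies. □

### 4.2 Schatten norms

**Theorem 4.2.** *Fix $p>0$ that is not an even integer, and suppose that $\epsilon^{-1/p}\ge K_p\log n$. Approximating $\|M\|_p$ within a factor $1+\epsilon$ requires*
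$$\Omega_p\!\left(\frac n{\log n}\,\min\Big\{\epsilon^{-1/p},\ \frac n{\log n}\Big\}\right)\text{ bits.}$$

*Proof.* By monotonicity, assume $\epsilon\ge n^{-p}$. For $\|M\|\le1$, the output determines $\frac1n\sum_i\sigma_i^p$ within $O_p(\epsilon)$. The function $|x|^p$ is tame, and Bernstein [2] proved that $E_D(|x|^p)=\Theta_p(D^{-p})$ for these $p$. Apply Theorem 4.1. □

### 4.3 Linear systems

**Theorem 4.3.** *There is an absolute constant $\epsilon_0>0$ for which the following holds. Consider finding $x$ with $\|x-M^{-1}b\|_2\le\epsilon_0\|M^{-1}b\|_2$, where $b$ is public and the singular values of $M$ lie in $[1/\kappa,1]$.*

1. *For positive definite $M$ and $\sqrt\kappa\ge K\log n$, this requires $\Omega(n\min\{\sqrt\kappa,\ n/\log n\})$ bits.*
2. *For general $M$ and $\kappa\ge K\log n$, this requires $\Omega(n\min\{\kappa,\ n/\log n\})$ bits.*

*Proof.* We may assume $\kappa\le n^2$.

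For the first part, let $\gamma=2/(\kappa-1)$ and
$$f(x)=\frac\gamma{1+\gamma-x}.\tag{4.3}$$
If $S$ is a symmetric contraction, then $M=((1+\gamma)I-S)/(2+\gamma)$ has its spectrum in $[1/\kappa,1]$, and $M^{-1}=\kappa f(S)$. A solver therefore computes $f(S)b$ within $\epsilon_0$ for unit $b$. Since $f(1)=1$ and $f(1-\gamma)=1/2$, Markov's inequality gives $\deg_{1/10}(f)=\Omega(\sqrt\kappa)$. Apply Theorem 4.1.

For the second part, let $\gamma=1/\kappa$ and
$$M=\frac{1+\gamma}2\,U-\frac{1-\gamma}2\,V,\qquad g(w)=\frac{2\gamma}{(1+\gamma)-(1-\gamma)w}.$$
The singular values of $M$ lie in $[\gamma,1]$, and $\gamma M^{-1}=g(W)U^*$. Draw a uniform unit vector $b$. Alice knows $y=U^*b$, so from the solution she estimates $y^*g(W)y$ within $\epsilon_0$.

We have $|g|\le1$, $g(1)=1$ and $|g(e^{5i\gamma})|\le1/2$. By Bernstein's inequality, $E_d(g)\ge1/10$ for $d\le\kappa/20$. Amplify a constant number of times as before, and apply Theorem 3.2. □

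### 4.4 The operator norm and the top singular vector

**Theorem 4.4.** *Suppose that $\epsilon^{-1/2}\ge K\log n$. Each of the following requires $\Omega(n\min\{\epsilon^{-1/2},\ n/\log n\})$ bits, even for symmetric $M$ with $\sigma_1\ge(1+\epsilon)\sigma_2$:*

1. *approximating $\|M\|$ within a factor $1+\epsilon$;*
2. *finding a unit vector within distance $1/2$ of a top singular vector.*

*Proof.* Assume $\epsilon\ge n^{-2}$. Let $\xi$ be a small constant with $1/\xi$ an integer. Put $\gamma=8\epsilon/\xi$ and take $f$ from (4.3). View $H$ as a real matrix, and draw a public uniform real unit vector $b$. We use the protocol to estimate $u=b^Tf(H)b\in[0,1]$.

For $\vartheta\in\{\xi,2\xi,\dots,1\}$, define
$$H_\vartheta=H+\frac\gamma\vartheta\,bb^T,\qquad M_\vartheta=H_\vartheta\oplus(1+\gamma).$$
By interlacing, all eigenvalues of $H_\vartheta$ except possibly the largest lie in $[-1,1]$. For $s>0$, put $\varphi(s)=\gamma\,b^T((1+s\gamma)I-H)^{-1}b$. The difference $\lambda_{\max}(H_\vartheta)-(1+s\gamma)$ has the sign of $\varphi(s)-\vartheta$. Also $\varphi(1)=u$, and $s\varphi(s)$ is nondecreasing. This gives two cases.

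- If $u\ge(1+\xi)\vartheta$, then $\|M_\vartheta\|\ge1+(1+\xi)\gamma$, and the top singular vector has last coordinate $0$.
- If $u\le(1-\xi)\vartheta$, then $\|H_\vartheta\|\le1+(1-\xi)\gamma$. So $\|M_\vartheta\|=1+\gamma$, and the top singular vector has last coordinate $\pm1$.

In both cases $\sigma_1\ge(1+4\epsilon)\sigma_2$, and either task tells the cases apart. For the second task, the last coordinate of the output has modulus at most $1/2$ in one case and at least $7/8$ in the other.

Run this test for every $\vartheta$, with a constant number of repetitions. Output the largest $\vartheta$ assigned to the first case, or $0$ if there is none. The expected error in $u$ is $O(\xi)$. By (4.1), the expected output is within $O(\xi)$ of $\overline{\operatorname{tr}}\,g_0(W)$.

Finally, $f_0(1)-f_0(1-\gamma)\ge1/5$. Markov's inequality and (4.2), applied to $f_0$, give $E_d(g_0)\ge1/20$ for $d\le c/\sqrt\gamma$. For small $\xi$, Theorem 3.2 completes the proof. □

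## 5 Adaptive Sketching Algorithms

The matching upper bounds are the classical Chebyshev methods. We record them with their bit costs.

**Theorem 5.1.** *Let $f$ be tame, let $n^{-a}\le\epsilon\le1/2$, and put $D'=1+\deg_{\epsilon/2}(f)$. The first task of Theorem 4.1 can be solved with $O(n\min\{n,D'\})$ measurements, and at $O(\log n)$ times this cost in the other two models. The same holds for the second task if $\epsilon\ge20/\sqrt n$.*

*Proof.* If $D'\ge n$, read the whole matrix to polynomial precision. Otherwise expand an $\epsilon/2$-approximant $q$ in Chebyshev polynomials. Its coefficients have modulus at most $4$.

Evaluate $q(M)b$ using the recurrence $x_{l+1}=2Mx_l-x_{l-1}$. Each step takes $n$ measurements, one exchange of vectors, or one pass with $O(n)$ stored numbers. A rounding error made $l$ steps earlier is multiplied by a Chebyshev polynomial of the second kind in $M$, of norm at most $l+1$. Hence $O(\log n)$ bits per number suffice.

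For the second task, let $S=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$ and output $b^Tq(S)b$ for a normalized random sign vector $b$. Its mean is within $\epsilon/2$ of the target, and its variance is at most $4/n$. Chebyshev's inequality finishes the proof. □

For the other rows of Table 1, Chebyshev iteration solves a positive definite system to constant accuracy with $O(\sqrt\kappa)$ products. Applied to the normal equations, it solves a general system with $O(\kappa)$ products. The Lanczos method solves both tasks of Theorem 4.4 with $O(\epsilon^{-1/2}\log n)$ products [14].

## References

[1] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.

[2] S. Bernstein. Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1938.

[3] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

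[4] D. Bump. *Lie Groups*. Springer, 2nd edition, 2013.

[5] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM J. Comput.*, 2012.

[6] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

[7] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 2024.

[8] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[9] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[10] D. Ellis, G. Kindler, N. Lifshitz, and D. Minzer. Product mixing in compact Lie groups. In *STOC*, 2024.

[11] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. In *STOC*, 2024.

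[12] P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.

[13] B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. In *STOC*, 2011.

[14] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.

[15] T. Lévy. Schur–Weyl duality and the heat kernel measure on the unitary group. *Adv. Math.*, 2008.

[16] Y. Li, H. L. Nguyễn, and D. P. Woodruff. On sketching matrix norms and the top singular vector. In *SODA*, 2014.

[17] Y. Li and D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. In *APPROX/RANDOM*, 2016.

[18] E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

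[19] A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izv. Math.*, 2003.

[20] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[21] A. A. Sherstov and A. A. Storozhenko. The communication complexity of approximating matrix rank. In *FOCS*, 2024.

[22] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

[23] C. Wang. Communication complexity of integer matrix singularity. arXiv:2610.33521, 2026.

[24] L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.

[25] Y. Zhang, M. J. Wainwright, and M. I. Jordan. Distributed estimation of generalized matrix rank: efficient algorithms and lower bounds. In *ICML*, 2015.

## Appendix

### A Proof of Proposition 2.1

*Proof.* In Section 4 we may take $1/\epsilon$ and $\kappa$ polynomially bounded. The reductions there then tolerate a perturbation of the input of norm $n^{-a'}$, for a sufficiently large constant $a'$.

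Indeed, a tame function is within $\epsilon/10$ of a function with polynomial Lipschitz constant, and Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm. Singular values are $1$-Lipschitz in the operator norm. The solutions and top singular vectors that we use have polynomially bounded condition numbers. To preserve the promises on the spectrum, first shrink the input by a sufficiently small inverse polynomial amount and relax $\kappa$ by a factor $2$.

For a turnstile algorithm, the players round their shares to $O(\log n)$ bits and use them as the two halves of the stream. They exchange the memory contents twice per pass.

For a sketch, we may assume that $k\le n^2$ and that the successive matrices $L_t$ are orthonormal. When the input is symmetric, we work in the space of symmetric matrices. Let $G$ be a standard Gaussian element of the input space, and let $\sigma=n^{-a'-2}$. Then $\|\sigma G\|\le n^{-a'}$ with probability $1-o(1)$. On the input $M+\sigma G$, the answers are
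$$\langle L_t,A\rangle+\langle L_t,B\rangle+\sigma\xi_t,$$
with independent standard Gaussians $\xi_t$.

To simulate one answer, each player sends the relevant inner product rounded to precision $\sigma n^{-3}$, and they draw $\xi_t$ publicly. This uses $O(\log n)$ bits. Rounding changes the conditional law of each answer by $O(n^{-3})$ in total variation, and hence the law of the whole execution by $o(1)$. The simulation therefore succeeds with probability $3/4-o(1)\ge2/3$. □
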